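# Spectral correlations in chains of Sinai billiards: the periodic-orbit sum rule and two laws for the transition from periodicity to disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the Hannay–Ozorio de Almeida sum rule for every Sinai billiard with smooth scatterers and finite horizon. For the collision map the error is exponentially small, and we also resolve the rule by winding number. We then compute the smoothed spectral form factor of a chain of $N$ copies of a generic such billiard, with independent Gaussian deformations of the cells on the scale of the wavelength. The wave number tends to infinity first and the time $t$ afterwards. A single cell has the form factor $2\tau$ of the orthogonal ensemble. In long chains the enhancement due to periodicity decays according to one of two laws. For non-degenerate disorder which preserves the cell areas to first order, and $c\sqrt t\le N\le t^C$, we prove the exponential law proposed by Dittrich et al., uniformly in the disorder strength, and identify its constant. If the areas change and $N\ge t^\alpha$ with $\alpha>1/2$, that law fails. The decay then depends on $t^{3/2}$ and is given by a series over the zeros of the Airy function.

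## I. INTRODUCTION

In a ring of $N$ identical chaotic cells, a typical periodic orbit has $N$ translates of equal length. Their interference enhances the spectral form factor by a factor $N$ at short times [1]. Disorder destroys the interference. Dittrich, Mehlig, Schanz, Smilansky, Pollner and Vattay [2] proposed that, with time-reversal symmetry,

$$K(\tau)=2\tau P(\tau)\,\big[1+(N-1)e^{-\delta^2\tau}\big]. \tag{1}$$

Here $\tau$ is the time in units of the Heisenberg time $t_H$, $P$ is the normalized classical return probability, and $\delta$ measures the disorder. They tested (1) on billiards with randomly shifted disks, leaving the constant in $\delta^2$ undetermined.

Their argument rests on two hypotheses. One is the sum rule of Hannay and Ozorio de Almeida [3], which replaces a sum over periodic orbits by $P$ and underlies the semiclassical theory of the form factor [4]. The other is that the translates acquire independent phases whose variance is linear in time.

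The sum rule is a theorem for smooth hyperbolic attractors [5]. We know of no proof for the Sinai billiard, the system on which the random matrix conjecture was formulated [6]. The difficulty comes from orbits which nearly graze a scatterer. The closest results are those of Baladi and Demers [7], who determine the related sums over itineraries up to constant factors. Random matrix variances for smoothed level counts have been proved for random hyperbolic surfaces and for random perturbations of smooth Anosov systems [8], where grazing does not occur.

In this paper we prove the sum rule and use it to decide when (1) holds for the eigenvalues of a billiard chain.

The unit cell $Q$ is the torus $\mathbb R^2/\mathbb Z^2$ with finitely many disjoint convex scatterers removed. Their boundaries are $C^\infty$ and have positive curvature. The horizon is finite: every line meets the interior of a scatterer. The collision map $T$ acts on the space $M$ with the usual coordinates $(r,\varphi)$ and preserves the probability measure $d\mu\propto\cos\varphi\,dr\,d\varphi$.

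Let $L_n$ be the length of the first $n$ flights and $\bar l$ the mean free path. Number the copies of the cell along the first axis, and let $S_n$ be the change of cell number after $n$ flights. Its variance is asymptotic to $\sigma^2n$ with $\sigma>0$, and $D=\sigma^2/\bar l$ is the diffusion constant. Put

$$\pi_n=\sum_{T^np=p}\frac{\delta_p}{|\det(1-DT^n(p))|},$$

where trajectories with a tangency are omitted.

**Theorem 1 (sum rule).** *For every such cell there is $c>0$ such that, for $h\in C^1(M)$ and uniformly in $m\in\mathbb Z$,*

$$\int h\,d\pi_n=\int h\,d\mu+O(\|h\|_{C^1}e^{-cn}), \tag{2}$$

$$\pi_n(S_n=m)=(2\pi\sigma^2n)^{-1/2}\big[e^{-m^2/2\sigma^2n}+O(n^{-1/7})\big]. \tag{3}$$

*Moreover $\sum_{L_\gamma\le t}L_\gamma|\det(1-P_\gamma)|^{-1}\sim t$. This sum runs over oriented primitive orbits without tangencies, with length $L_\gamma$ and linearized Poincaré map $P_\gamma$.*

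The chain consists of $N$ cells on $\mathbb R^2/(N\mathbb Z\times\mathbb Z)$. Fix a smooth family of deformations of the scatterers of one cell, with parameter $\eta\in\mathbb R^A$. Let $f(r)\in\mathbb R^A$ be the outward normal velocity of their boundary at $\eta=0$. Cell $x$ is given the parameter $\eta=\Delta\xi_x/k_0$. The $\xi_x$ are independent standard Gaussian vectors, $\Delta\ge0$ is the disorder strength, and $k_0$ is the wave number at which the spectrum is observed.

Let $k_j^2$ be the Dirichlet eigenvalues of this chain. For a real nonzero window $\psi\in C_c^\infty(0,\infty)$ set

$$d(k)=\sum_j\int\psi(s/t)\,e^{i(k-k_j)s}ds,\qquad 
\mathcal K=\mathbb E_\xi\lim_{k_0\to\infty}\frac1{\sqrt{k_0}}\int_{k_0}^{k_0+\sqrt{k_0}}|d(k)|^2dk. \tag{4}$$

In the notation of (1), $\mathcal K$ is the smoothed form factor $\int\psi(s/t)^2\,t_HK(s/t_H)\,ds$. We compare it with

$$I[g]=\int\psi(s/t)^2\,2sP_N(s)\,g(s)\,ds,\qquad P_N(s)=\frac N{\sqrt{2\pi Ds}}\sum_{m\in\mathbb Z}e^{-m^2N^2/2Ds}.$$

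Call the cell *generic* if no periodic trajectory has a tangency and the lengths of the primitive ones, taken up to reversal, are linearly independent over $\mathbb Q$. Generic cells form a residual set in the $C^\infty$ topology (Appendix B).

Two constants describe the disorder. With $F=2\cos\varphi\,f(r)$, they are

$$a=\frac1{\bar l}\int F\,d\mu=\frac1{2|Q|}\int f\,dr,\qquad 
v=\frac1{\bar l}\sum_{k\in\mathbb Z}\int F\cdot F\circ T^k\;1_{\{S_k=0\}}\,d\mu .$$

The second is used only when $a=0$, that is, when the area is preserved to first order. Rigid shifts of the scatterers are an example. There are three cases.

- **Theorem 2 (no disorder).** *Let the cell be generic and $\Delta=0$. As $t\to\infty$, uniformly in $N\ge1$, $\mathcal K\sim I[N]$. The distribution of $d(k)/\sqrt{\mathcal K}$ in the window of (4) tends to the standard complex Gaussian law as $k_0\to\infty$ and then $t\to\infty$.*

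 For $N=1$ this is the orthogonal-ensemble law $K=2\tau$.

- **Theorem 3 (area preserved).** *Let the cell be generic, $a=0$ and $v>0$. Fix $c,C>0$. As $t\to\infty$, uniformly in $\Delta\ge0$ and $c\sqrt t\le N\le t^C$,*
$$\mathcal K\sim I\big[\,1+(N-1)e^{-v\Delta^2s}\,\big].$$

 The condition $v>0$ holds whenever the disorder changes, to first order, the length of some closed orbit of the infinite chain (Appendix C).

- **Theorem 4 (area changed).** *Let the cell be generic and $a\neq0$. Fix $\alpha>1/2$ and $C>0$. As $t\to\infty$, uniformly in $N\ge t^\alpha$ and $\Delta^2t^{3/2}\le C$,*
$$\mathcal K\sim I\Big[\,N\,\mathcal A\Big(\frac{|a|^2\Delta^2s^{3/2}}{\sqrt D}\Big)\Big],\qquad 
\mathcal A(w)=2\sqrt{2\pi}\;w\sum_{i\ge1}e^{-2^{1/3}\alpha_iw^{2/3}},$$
 *where $-\alpha_i$ are the zeros of the Airy function and $\mathcal A(0)=1$.*

Since $k_0\to\infty$ first, these theorems concern times which are classically long but far below the Heisenberg time of a cell.

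Section II proves the sum rule. Section III reduces $\mathcal K$ to a sum over orbits and treats the periodic chain. The two kinds of disorder are added in Sections IV and V, and Section VI compares the results with [2].

## II. PERIODIC ORBITS – THE SUM RULE

The constants $c,C>0$ and $\rho<1$ may change from line to line.

### A. Known properties of the collision map

**(P1) Geometry** [9, Chs. 2, 4, 5]. For a flight of length $l$ between points of curvature $\kappa$ and $\kappa'$,

$$DT=\frac{-1}{\cos\varphi'}\begin{pmatrix}l\kappa+\cos\varphi& l\\ l\kappa\kappa'+\kappa\cos\varphi'+\kappa'\cos\varphi& l\kappa'+\cos\varphi'\end{pmatrix}. \tag{5}$$

The four displayed entries lie between $c$ and $C$. There are constant stable and unstable cones with uniform exponential expansion. An *unstable curve* is tangent to the unstable cone and has uniformly bounded curvature. The singular set of $T$ consists of finitely many curves, uniformly transversal to unstable curves.

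The lines $|\varphi|=\pi/2-k^{-2}$, for large integers $k$, divide $M$ into *strips*. Within a strip, $\log\cos\varphi$ is uniformly $\frac13$-Hölder.

**(P2) Growth lemma** [10, Lemma 3.3]. Cut an unstable curve $W$, contained in a strip, into the maximal arcs on which each of $T,\dots,T^n$ is smooth and has its image in one strip. Then

$$\sum_{\rm arcs}\max\|DT^n\|^{-1}\le C(|W|+\rho^n).$$

**(P3) Transfer operators** [11]. There is a Banach space which contains $C^1(M)$, on which $C^1$ functions act as multipliers with norm $O(\|\cdot\|_{C^1})$, and on which $\Pi h=\int h\,d\mu$ is continuous. Let $\mathcal L$ be the transfer operator of $(T,\mu)$. The operators $\mathcal L_\theta h=\mathcal L(e^{i\theta S_1}h)$ on this space are analytic in $\theta$. For small $\theta$,

$$\mathcal L_\theta^n=\lambda(\theta)^n\Pi_\theta+O(\rho^n),\qquad \lambda(\theta)=e^{-\sigma^2\theta^2/2+O(\theta^3)},$$

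where $\Pi_\theta$ is an analytic projection of rank one and $\Pi_0=\Pi$. For the other $\theta\in[-\pi,\pi]$, $\|\mathcal L_\theta^n\|\le C\rho^n$.

**(P4) Moments** [12]. For each finite $p$, the $L^p(\mu)$ norms of $S_n$ and $L_n-n\bar l$ are $O(\sqrt n)$.

### B. Orbits which come close to a tangency

The *word* of a trajectory segment is the sequence of scatterers which it hits in the plane, up to a common lattice translation. The *refined word* also records the strip of every collision.

**Lemma 1.** *If two segments with $n$ flights have the same word, their $i$-th collisions are within $C\rho^{\min(i,n-i)}$ in $M$. In particular, a periodic point is determined by its word over one period.*

*Proof.* Let $a_i$ be the difference of the collision points, $b_i$ that of the outgoing velocities, and $V_i=a_i\cdot b_i$. Free flight gives $(a_{i+1}-a_i)\cdot b_i=\frac12(l_i+l_i')|b_i|^2$. The reflection law and strict convexity give $a_i\cdot(b_i-b_{i-1})\ge c\cos\varphi_i\,|a_i|^2$. Hence

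$$V_{i+1}-V_i\ge c|b_i|^2+c\cos\varphi_{i+1}|a_{i+1}|^2 .$$

By the finite horizon, collisions with $\cos\varphi_i\ge c$ occur with bounded gaps. At such a collision $|V_i|\le C(V_{i+1}-V_{i-1})$. So positive values of the increasing sequence $V$ grow geometrically forwards, and negative values grow geometrically backwards.

Since $V$ is bounded, $|V_i|\le C\rho^{\min(i,n-i)}$. This bounds all $b_i$, and it bounds $a_i$ at the collisions just mentioned. The remaining $a_i$ follow in boundedly many steps, because the point at which a line enters a scatterer is a $\frac12$-Hölder function of the line. ∎

For a segment with collisions $0,\dots,n$ put $J=\|DT^n\|/\cos\varphi_0$. By (5), up to bounded factors, $J$ is invariant under time reversal and is multiplicative when a segment is split by deleting one flight. By Lemma 1 and (P1), it is determined up to a bounded factor by the refined word. If $T^np=p$, then $|\det(1-DT^n(p))|$ is comparable to the value of $J$ on the collisions $0,\dots,n-1$.

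The *clearance* of a segment is the minimum of all its $\cos\varphi_i$ and of the distances from each flight to the scatterers which that flight does not join.

**Lemma 2.** *The sum of $1/J$ over refined words with $n$ flights is at most $C(n+1)$. Moreover*

$$\pi_n(M)\le Cn,\qquad \pi_n(\text{clearance}<\delta)\le Cn^2(\sqrt\delta+\rho^n).$$

*Proof.* As in [7], we count words by the singularity curves which bound them.

Let $\Gamma$ be either a boundary line of a strip or a line $\varphi=\pm\pi/2$. The latter is a family of rays tangent to a scatterer. Put $\omega_\Gamma=\cos\varphi$ in the first case and $\omega_\Gamma=1$ in the second, so that $\sum\omega_\Gamma<\infty$.

The rays leaving $\Gamma$ diverge, and $T\Gamma$ consists of boundedly many unstable curves in each strip. Cut $\Gamma$ into arcs $I$ according to the refined word of the next $j$ collisions. Let $J(I)$ be the value of $J$ on those collisions, with $J(I)=1$ if $j=0$. By (P2) and $\sum k^{-2}<\infty$,

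$$\sum_I1/J(I)\le C \tag{6}$$

uniformly in $\Gamma$ and $j$. The same holds for the arcs $I'$ defined by the preceding collisions.

The regular segments with a given refined word $w$ form an open set of initial conditions. On its boundary, a collision lies on the edge of a strip or a flight touches a third scatterer. Thus the segment passes through some $\Gamma$. Any two such conditions are transversal, since the earlier one defines a diverging front and the later one a converging front. The boundary is infinite, so we can choose a boundary point at which exactly one condition holds.

This point lies in an intersection $I\cap I'$. The word $w$ is determined by $\Gamma$, by its position along the segment, and by $I,I'$. Also

$$1/J(w)\le C\omega_\Gamma/\big(J(I)J(I')\big).$$

Summing with (6) proves the first assertion. Lemma 1 then gives $\pi_n(M)\le Cn$.

For the last assertion we use the $T$-invariance of $\pi_n$. At the cost of a factor $n$, we put the offending collision or flight in the middle of the segment. A collision with $\cos\varphi<\delta$ contributes at most $Cn\sum_{k\ge c\delta^{-1/2}}k^{-2}\le Cn\sqrt\delta$, by multiplicativity.

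Suppose instead that the middle flight passes within $\delta$ of a third scatterer. By Lemma 1, the boundary segment chosen above passes within $\delta'=\delta+C\rho^n$ of it. There are three possibilities for the position of $\Gamma$.

*(i) $\Gamma$ precedes the collision at which the middle flight starts.* At that collision the image of $\Gamma$ is a union of unstable curves. On each curve, the images of the relevant arcs $I$ lie within $C\delta'$ of the singular set. They are therefore covered by boundedly many arcs of length $C\delta'$. Apply (P2) to these short arcs for the second half of the segment, and (6) before it. This improves (6) to $C(\delta+\rho^n)$.

*(ii) $\Gamma$ follows the collision at which the middle flight ends.* Time reversal gives the same bound.

*(iii) $\Gamma$ occurs on the middle flight or at one of its ends.* Then both $1/J(I)$ and $1/J(I')$ are at most $C\rho^n$. Charge each intersecting pair $(I,I')$ to a member whose left endpoint is also that of $I\cap I'$. Each arc is charged at most once. By (6), the sum over pairs is at most $C\rho^n$.

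Summing over $\Gamma$ and its position completes the proof. ∎

### C. Closing almost periodic segments

We now combine mixing with a closing argument, in the manner of Margulis and of regularized traces for Anosov maps [13].

Use the canonical coordinates $z=(r,\sin\varphi)$, in which $d\mu=dz/2|\partial Q|$. Let $\chi$ be a smooth probability density on the unit disk. For $q,q'$ on the same scatterer of the torus put

$$H_\varepsilon(q,q')=2|\partial Q|\,\varepsilon^{-2}\chi\big((z(q')-z(q))/\varepsilon\big),$$

and put $H_\varepsilon=0$ otherwise. Define

$$\nu_n(dq)=H_\varepsilon(q,T^nq)\,\mu(dq).$$

The integral of $H_\varepsilon$ in either variable is at most $1$, and its double integral is $1-O(\varepsilon)$. A Fourier expansion gives

$$H_\varepsilon=\sum_l u_l\otimes u_l',\qquad \sum_l\|u_l\|_{C^1}\|u_l'\|_{C^1}\le\varepsilon^{-C}. \tag{7}$$

**Lemma 3.** *There are $B_0,c_0>0$ with the following property. Let $n$ be large, $e^{-c_0n}\le\delta\le n^{-5}$ and $\varepsilon=\delta^{B_0}$. After removing mass $O(n^2\sqrt\delta)$ from each, $\pi_n$ and $\nu_n$ can be coupled so that paired points have the same word and stay within $\delta$ for $n$ steps.*

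*Proof.* Write $\Psi(q)=z(T^nq)-z(q)$. Take a segment $q_0,\dots,q_n$ with clearance at least $\delta/2$ and $|\Psi(q_0)|\le\varepsilon$. Regard the equations for a nearby segment with $\Psi=\zeta$ as a cyclic system in $n$ points.

By the uniform cones, the linearized system has an inverse of norm at most $\delta^{-C}$ in the maximum norm, independently of $n$. The second derivatives of $T$ are at most $\delta^{-C}$ in a $\delta^C$-neighbourhood of the segment.

For large $B_0$, the contraction principle therefore gives, for each $|\zeta|\le\varepsilon$, a unique solution within $\sqrt\varepsilon$ of the segment. This solution depends smoothly on $\zeta$ and actually lies within $\delta^{-C}\varepsilon$.

Apply this to a periodic point $p$ with clearance at least $\delta/2$. We obtain a set $U_p$ which $\Psi$ maps diffeomorphically onto the $\varepsilon$-disk. By uniqueness, the sets $U_p$ are disjoint. Taking $\zeta=0$ shows that they cover all points in the support of $\nu_n$ with clearance at least $\delta$.

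In canonical coordinates the Jacobian of $\Psi$ is $2-\operatorname{tr}DT^n$. The entries of each factor of $DT^n$ have one sign and vary over $U_p$ by a factor $1+O(\delta)$. Hence

$$\nu_n(U_p)=(1+O(n\delta))\,\pi_n(\{p\}).$$

This gives the coupling, and Lemma 2 bounds the mass lost from $\pi_n$.

It remains to bound the $\nu_n$-mass of segments with clearance below $\delta$. If the $j$-th flight is responsible, then $T^jq$ is within $C\delta$ of the singular set. Dominate the indicator of this neighbourhood by a function $b$ with $\|b\|_{C^1}\le\delta^{-C}$ and $\int b\,d\mu\le C\delta$. One of $j$ and $n-j$ is at least $n/2$. Using (7) and (P3) across that gap gives

$$\int b\circ T^j\,d\nu_n\le C\delta+\varepsilon^{-C}\rho^{n/2}.$$

For small $c_0$, the sum over $j$ is $O(n\delta)$. ∎

Take $\delta=e^{-c_0n}$. By (7) and (P3),

$$\int h\,d\nu_n=\int h\,d\mu+O\big(\|h\|_{C^1}(\varepsilon+\varepsilon^{-C}\rho^n)\big).$$

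Together with Lemma 3, this proves (2).

Call a quantity, or a set, *negligible* if it, or its measure, is $O(n^{-B})$ for every $B$. When $\delta$ is a fixed power of $n$, we have $\nu_n\le n^C\mu$. The power is arbitrary, so Lemma 3 has the following consequence.

**Transfer principle.** An estimate which holds outside a $\mu$-negligible set, and which tolerates polynomially small errors in the collision points, holds outside a $\pi_n$-negligible set.

In particular, by (P4), for every $\beta>1/2$ and outside a $\pi_n$-negligible set,

$$\max_{k\le n}|S_k|\le n^{\beta},\qquad |L_n-n\bar l|\le n^{\beta}. \tag{8}$$

### D. Winding numbers

**Lemma 4.** *Fix $r$ and write $n=n_1+\dots+n_r$ with all $n_i\ge n^{1/3}$. Let $s_i$ be the increment of $S$ over the $i$-th block. Uniformly in the $n_i$ and $m_i$,*

$$\pi_n(s_i=m_i\text{ for all }i)=\prod_i(2\pi\sigma^2n_i)^{-1/2}\Big[\exp\Big(-\sum_i\frac{m_i^2}{2\sigma^2n_i}\Big)+O(n^{-1/7})\Big].$$

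*Proof.* Take $\delta=n^{-B}$ with $B$ large. By Lemma 3 it suffices to treat $\nu_n$. By (7) and (P3), the characteristic function of $(s_i)$ is at most $n^C\prod e^{-cn_i\theta_i^2}$ in modulus. It is negligible outside the box $|\theta_i|\le n_i^{-1/2}\log n$.

Inside the box, delete the first and last $g=\lceil\log^2n\rceil$ steps from the phase. Since $\nu_n$ has bounded mass, this costs $O(g\max|\theta_i|)$. The two resulting factors $\mathcal L^g$ may be replaced by $\Pi$ with negligible error. The kernel $H_\varepsilon$ then factors out as $1-O(\varepsilon)$.

By (P3), what remains is

$$\exp\Big(-\frac{\sigma^2}2\sum_in_i\theta_i^2\Big)+O(n^{-1/6}\log^3n).$$

Fourier inversion over the box proves the lemma. ∎

The case $r=1$ is (3). A primitive orbit with $n$ collisions carries $n$ periodic points, and repetitions have exponentially small total weight by Lemma 2. Hence (2) and (8) give the last assertion of Theorem 1. ∎

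Summing (3) over the multiples of $N$ allowed by (8), with $\beta=0.51$, we also obtain

$$\pi_n(S_n\equiv0\bmod N)=(1+o(1))\,P_N(n\bar l)/N \tag{9}$$

uniformly in $N\ge1$.

## III. FROM THE SPECTRUM TO THE ORBITS – THE PERIODIC CHAIN

We use the Poisson relation for concave boundaries and the Guillemin–Melrose formula [14]. If no periodic trajectory with length in $t\operatorname{supp}\psi$ has a tangency, they give

$$d(k)=\sum_\gamma\frac{(-1)^{n_\gamma}L_\gamma^\#\,\psi(L_\gamma/t)}{|\det(1-P_\gamma)|^{1/2}}\;e^{ikL_\gamma}+o(1),\qquad k\to\infty. \tag{10}$$

The sum runs over oriented periodic trajectories of the chain, with $n_\gamma$ collisions and primitive length $L_\gamma^\#$.

At fixed $N$ and $t$, the remainder is locally uniform in the deformation parameters. Indeed, after the domains are pulled back to a fixed one, the coefficients and the parametrices along the reflected rays depend smoothly on the parameters, and the propagation estimates hold with locally uniform constants.

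For a generic cell, (10) applies to all small deformations. The sum is finite by Lemma 1, and each of its orbits has a unique smooth continuation. No new orbit appears, because a limit of new orbits would be a periodic trajectory of the undeformed chain. That trajectory is transversal and hyperbolic, so it has only one continuation.

For a segment with $n$ flights define

$$Y_x=\sum_{k<n}F(T^kq)\,1_{\{S_k=x\}},\qquad R(j)=\sum_{x\in\mathbb Z}Y_x\cdot Y_{x+j},\qquad R_N(j)=\sum_{j'\equiv j\ (N)}R(j').$$

A primitive orbit of the torus with $S_n\equiv0\bmod N$ has $N$ lifts to the chain. The length functional is stationary at an orbit, so the $j$-th lift has deformed length

$$L_\gamma-\frac\Delta{k_0}\sum_x\xi_{x+j}\cdot Y_x+O(k_0^{-2}).$$

Here the index of $\xi$ is taken modulo $N$.

Insert this in (10). The average over $k$ removes all pairs of orbits with different undeformed lengths, so the limit in (4) exists. By genericity, the surviving pairs are related by translation and reversal. The Gaussian average of their interference factor is

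$$\mathbb E_\xi\Big|\sum_{j\bmod N}e^{-i\Delta\sum_x\xi_{x+j}\cdot Y_x}\Big|^2=NG,\qquad G=\sum_{j\bmod N}e^{-\Delta^2[R_N(0)-R_N(j)]}\le N.$$

Orbits which project to repetitions on the torus contribute $O(N^2e^{-ct})$, by Lemma 2. So do the orbits which equal their own reversal. Such an orbit is determined by the word between its two perpendicular collisions, and its weight is comparable to $J^{-2}$ for that word. Therefore

$$\mathcal K=2N\sum_n\frac1n\int_{\{S_n\equiv0\}}L_n^2\,\psi(L_n/t)^2\,G\,d\pi_n+O(N^2e^{-ct}). \tag{11}$$

Only $n$ comparable to $t$ contribute.

*Proof of Theorem 2.* Here $G=N$. By (8) we may replace $L_n$ by $n\bar l$. By (9), the sum (11) is then asymptotic to a Riemann sum for $I[N]$.

By the Kronecker–Weyl theorem, the phases $kL_\gamma$ of the unoriented primitive orbits of the torus become independent and uniform. Thus $d(k)$ becomes a sum of independent variables $Z_\gamma$ with $\mathbb EZ_\gamma=\mathbb EZ_\gamma^2=0$ and $|Z_\gamma|\le CNe^{-ct}$. Their total variance is $\mathcal K\ge cN^2t^{3/2}$. Lindeberg's theorem gives the Gaussian limit. ∎

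## IV. ADDING DISORDER – DEFORMATIONS WHICH PRESERVE THE AREA

Set

$$b(j)=\sum_{k\in\mathbb Z}\int F\cdot F\circ T^k\,1_{\{S_k=j\}}\,d\mu,$$

so that $b(0)=\bar l\,v$. The next lemma is proved in Appendix A.

**Lemma 5.** *Let $F$ be any $C^1$ vector function with $\int F\,d\mu=0$. The series $b(j)$ converge absolutely and decay exponentially in $|j|$. Also $b(0)\ge0$, and $\sup_{j\ne0}b(j)<b(0)$ if $b(0)>0$. Outside a set which is negligible for both $\mu$ and $\pi_n$,*

$$R(j)=n\,b(j)+O(n^{0.96})\quad\text{for all }j.$$

*Proof of Theorem 3.* By (8) and $N\ge c\sqrt t$, the sum defining $R_N(j)$ has $O(n^{0.01})$ nonzero terms. Put $u=\Delta^2n$ and represent the residues by $-N/2<j\le N/2$. Outside a negligible set,

$$G=1+\sum_{j\ne0}\exp\big(-u\,[\,b(0)-b(j)+O(n^{-0.03})\,]\big).$$

The negligible set does not affect (11), since $N\le t^C$. We claim that, uniformly in $u\ge0$,

$$G=(1+o(1))\big[1+(N-1)e^{-ub(0)}\big]. \tag{12}$$

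If $u\ge n^{0.01}$, both sides are $1+o(1)$. Otherwise the error in the exponent is $o(1)$ and may be dropped. Removing $b(j)$ then changes the sum by at most

$$\sum_{j\neq0}u|b(j)|e^{-cu}\le Cue^{-cu}.$$

For $u\le\sqrt{\log N}$ this is bounded, while the bracket in (12) tends to infinity. For larger $u$ it tends to zero. This proves (12).

Now insert (12), (8) and (9) in (11), with $s=n\bar l$ and $ub(0)=v\Delta^2s$. Replacing $L_n$ by $s$, and the sum by an integral, causes errors smaller by a power of $t$ than $I[1]$ times the maximum of the bracket on the window.

If $\Delta^2t\le C'\log t$, the main term is at least $t^{-o(1)}$ times that product. If $\Delta^2t>C'\log t$ with $C'$ large, the bracket is $1+o(1)$ throughout the window. In both cases the relative error tends to zero. ∎

## V. ADDING DISORDER – DEFORMATIONS WHICH CHANGE THE AREA

Let $\ell_x=\#\{k<n:S_k=x\}$. Let $\ell$ be the occupation density of a standard Brownian bridge of duration one.

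**Lemma 6.** *Under $\pi_n(\,\cdot\mid S_n=0)$, the variable $\sigma n^{-3/2}\sum_x\ell_x^2$ converges in law to $\int\ell^2$.*

*Proof.* Consider the probability density $\ell^{(n)}(y)=\sigma n^{-1/2}\ell_{\lfloor\sigma\sqrt n\,y\rfloor}$. Its squared $L^2$ norm is the variable in question.

By Lemma 4, the finite-dimensional distributions of $S_{\lfloor nu\rfloor}/\sigma\sqrt n$ converge to those of the bridge. Integrating over the times shows that all joint moments of the Hermite coefficients of $\ell^{(n)}$ converge to those of $\ell$. Each coefficient is bounded, so any finite set of them converges in law.

The conditioned measure is $T$-invariant. Hence, by Lemma 4 with $r=2$,

$$\mathbb E\|\ell^{(n)}\|_2^2=\frac\sigma{\sqrt n}\sum_{k<n}\pi_n(S_k=0\mid S_n=0)\longrightarrow\int_0^1\frac{du}{\sqrt{2\pi u(1-u)}}=\mathbb E\|\ell\|_2^2.$$

The terms with $\min(k,n-k)<n^{1/3}$ contribute only $O(n^{-1/6})$. The high Hermite coefficients therefore carry arbitrarily little expected squared norm in the limit, and the lemma follows. ∎

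*Proof of Theorem 4.* Use (8) with $1/2<\beta<\alpha$. Outside a negligible set the orbit spans $o(N)$ cells. Thus $S_n=0$, $R_N(0)=R(0)$, and $R_N(j)=0$ for all but $o(N)$ residues. It follows that

$$G/N=e^{-\Delta^2R(0)}+o(1).$$

Write $Y_x=\bar l\,a\,\ell_x+Y_x^0$, where $Y^0$ is built from $F-\int F\,d\mu$. Lemma 5 gives $\sum|Y_x^0|^2=O(n)$. By Lemma 6, with $s=n\bar l$,

$$\frac{\sqrt D\,R(0)}{|a|^2s^{3/2}}\longrightarrow\int\ell^2\quad\text{in law}.$$

The variable $\int\ell^2$ has the law of $2X$, where $X$ is the area under a standard Brownian excursion, and

$$\mathbb Ee^{-zX}=\sqrt{2\pi}\,z\sum_ie^{-2^{-1/3}\alpha_iz^{2/3}};$$

see [15] for both facts. Hence $\mathbb E\exp(-w\int\ell^2)=\mathcal A(w)$.

The Laplace transforms converge uniformly for bounded $w$, and $\mathcal A$ is bounded below there. Equations (8), (9) and (11) now give the theorem. ∎

## VI. COMPARISON WITH THE SEMICLASSICAL THEORY AND DISCUSSION

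Theorem 3 confirms (1) for shifted scatterers, in the stated order of limits, with $\delta^2\tau=v\Delta^2s$. For shifts, $F$ is, up to sign, the momentum given to the scatterer. The constant $v$ is therefore a Green–Kubo sum for the force on the scatterers of one cell of the infinite chain. It includes all later returns to that cell. The phases of nearby translates have covariance $\Delta^2nb(j)$ to leading order, but (12) shows that this correlation does not affect the result.

If the areas fluctuate, successive visits to a cell add up coherently. The phase variance is then governed by the self-intersection local time of the orbit. The enhancement is lost at $t\sim\Delta^{-4/3}$, which for weak disorder is much earlier than $t\sim\Delta^{-2}$. For quantum graphs, [2] introduces a mean bond multiplicity $m(\tau)$ and notes that a theory for it is missing. Its billiard counterpart is $n^{-1}\sum\ell_x^2$. Lemma 6 shows that this quantity grows like $\sqrt n$ and remains random, so it cannot be replaced by its mean.

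Theorem 1 needs no genericity. It also shows that the dynamical determinant $\exp(-\sum_nz^n\pi_n(M)/n)$ is holomorphic in a disk of radius greater than one, where its only zero is a simple one at $z=1$.

We have not verified genericity within the family of exactly circular disks, and we have not treated the flat channel walls used in [2]. The behaviour near the Heisenberg time of a cell is not addressed here.

## APPENDIX

### A. Proof of Lemma 5

The moment method below is familiar for observables of zero integral on $\mathbb Z$-extensions [16]. Put

$$K_k(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal L_\theta^k\,e^{-i\theta x}d\theta,$$

which is $\mathcal L^k$ restricted to $\{S_k=x\}$. Let $E,E'\in\{\Pi,1-\Pi\}$, and let $e$ be the number of them equal to $1-\Pi$. Since $\Pi_\theta$ has rank one, $E\Pi_\theta E'=O(\theta^e)$. Using (P3), with zero or two integrations by parts, we find

$$\|EK_k(x)E'\|\le C(1+k)^{-(e+1)/2}\Big(1+\frac{x^2}{1+k}\Big)^{-1}. \tag{A1}$$

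*The mean.* Since $\Pi F\Pi=0$, the $k$-th term of $b(j)$ is covered by (A1) with $e=2$. It is $O(|k|^{-3/2})$. Thus the series converges absolutely, and a segment with $m$ flights has $\int R(j)\,d\mu=mb(j)+O(\sqrt m)$.

By dominated convergence, the $b(j)$ are the Fourier coefficients of

$$\hat b(\theta)=\int|F|^2d\mu+2\operatorname{Re}\int F\cdot\mathcal L_\theta(1-\mathcal L_\theta)^{-1}F\,d\mu .$$

The double pole at $\theta=0$ is cancelled by $\int F\cdot\Pi_\theta F\,d\mu=O(\theta^2)$. So $\hat b$ is real analytic and $b(j)$ decays exponentially. For $\theta\ne0$,

$$\int\Big|\sum_xY_xe^{i\theta x}\Big|^2d\mu=m\,\hat b(\theta)+O_\theta(1). \tag{A2}$$

Hence $\hat b\ge0$, which gives the assertions about $b(0)$.

*High moments.* For a deterministic bounded function $h$ and a segment with $m$ flights, we claim

$$\int\Big|\sum_xh(x)\cdot Y_x\Big|^{2p}d\mu\le C_p\|h\|_\infty^{2p}\,m^p\log^{2p}m,\qquad \int|Y_x|^{2p}d\mu\le C_p\,m^{p/2}\log^{2p}m. \tag{A3}$$

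Treat the components of $F$ separately. Expand the power and order the $2p$ times. Each term is the integral of an alternating product of $2p$ factors $F$ and $2p$ kernels $K_{k_i}(x_i)$.

Insert $\Pi+(1-\Pi)$ on both sides of every $F$. As $\Pi F\Pi=0$, each $F$ has a neighbour $1-\Pi$ in any nonzero term. The final integration annihilates $1-\Pi$, so these neighbours are all attached to kernels. The exponents in (A1) therefore satisfy $\sum e_i\ge2p$.

Summing one kernel over $x_i$ and $k_i<m$ gives at most $Cm^{1-e_i/2}\log m$. This proves the first bound. In the second bound the $x_i$ are fixed. The sum over $k_i$ is then $O(\sqrt m)$ if $e_i=0$ and $O(\log m)$ otherwise. At most $p$ of the $e_i$ vanish, which proves (A3).

*Concentration.* Write $X\prec Z$ if, for every $\epsilon>0$, $|X|\le n^\epsilon Z$ outside a $\mu$-negligible set. Divide $[0,n)$ into blocks of length $m=\lfloor n^{0.9}\rfloor$, separated by gaps of length $\lceil\log^2n\rceil$. Let $Y^{(i)}$ be the profile of the $i$-th block, with cells counted from its starting point. By (A3) and (P4),

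$$\max_x|Y^{(i)}_x|\prec m^{1/4},\qquad \|Y^{(i)}\|_2^2\prec m,\qquad \|Y\|_2^2\prec n.$$

By the Cauchy–Schwarz inequality, discarding the gaps and the last incomplete block changes $R(j)$ by $\prec\sqrt{mn}\le n^{0.95}$.

A joint moment of fixed order of the block profiles is a sum of polynomially many operator products. In each product, a power of $\mathcal L$ crosses every gap between the blocks involved. Replacing these powers by $\Pi$ causes a negligible error. Such moments may therefore be computed as if the blocks were independent.

For $i\ne i'$, condition on one block and apply (A3). This gives

$$\sum_xY^{(i)}_x\cdot Y^{(i')}_{x+y}\prec m^{3/4}.$$

A union bound makes this simultaneous in $y$, so the actual relative position of the blocks is irrelevant. All cross terms together are $\prec(n/m)^2m^{3/4}=O(n^{0.875})$.

The diagonal terms are $\prec m$ each. By the moment inequality for independent sums, their total differs from its mean by $\prec m\sqrt{n/m}\le n^{0.95}$. That mean is $nb(j)+O(n^{0.9})$. A union bound over $|j|\le Cn$ and the transfer principle complete the proof. ∎

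### B. Generic cells

We adapt an argument of Petkov and Stoyanov [17] to the torus. Delete the tangencies from a periodic trajectory and ignore the scatterers at which it does not reflect. The resulting polygon is hyperbolic and continues smoothly with the cell.

Every failure of genericity thus lies in the zero set of one of countably many locally defined continuous functions. Such a function is either a nontrivial integer combination of lengths of distinct primitive polygons, or the distance of one side from tangency with a scatterer. By Baire's theorem, it suffices to show that none vanishes on an open set.

Suppose that one does. Shrink the open set so that the pattern of coincidences among the vertices on the torus is constant. Let $y_1,\dots,y_m$ be the distinct vertices. Use $2m$ deformation parameters which prescribe the displacement and the slope of the boundary at these points.

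If no vertex moves to first order, all displacements vanish. So do all changes of slope, because each normal bisects two sides. By the inverse function theorem, $(y_1,\dots,y_m)$ therefore fills an open subset of $\mathbb R^{2m}$.

Each side joins some $y_i$ to some $y_j+e$ with $e\in\mathbb Z^2$. Here $i\neq j$, since the side leaves one scatterer and enters another. The functions $|y_i-y_j-e|$ belonging to different sides are linearly independent, because their analytic continuations are singular on different sets. Distinct primitive orbits share no side. This excludes a relation between lengths.

A persistent tangency away from the vertices is destroyed by moving the boundary there. A persistent tangency at a vertex would make three distinct lifts of vertices collinear on an open subset of $\mathbb R^{2m}$. Two of them are lifts of different vertices, so this is impossible. ∎

### C. Positivity of $v$

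Suppose that $a=0$ and $v=0$. Then $\hat b\equiv0$. By (A2), for rational $\theta/2\pi\notin\mathbb Z$, the function $Fe^{i\theta x}$ has $L^2$-bounded Birkhoff sums on a finite cover of the torus. It therefore equals $u-u\circ T$ with $u\in L^2$.

Its sum over a periodic orbit without tangencies must vanish. We recall the standard Livšic argument (compare [18]). By Lusin's theorem and the ergodic theorem, $u$ has uniformly bounded oscillation along local stable and unstable manifolds, off a null set.

Take a small neighbourhood of a point of the orbit, and let $U$ be the set of its points whose two manifolds both cross it. By absolute continuity, $u$ is essentially bounded on $U$. By the inclination lemma, for every large $r$ a subset of $U$ of positive measure follows the orbit $r$ times and lands in $U$. Hence $r$ times the orbit sum is bounded, and the sum is zero.

Thus $\sum_xY_xe^{i\theta x}=0$ for every such closed orbit of the infinite chain and every such $\theta$. So $Y=0$, and the length of the orbit is unchanged to first order. This proves the criterion stated after Theorem 3.

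For example, $v>0$ when every scatterer is shifted independently in both directions. The orbit which bounces between a closest pair of distinct scatterers then has $Y\ne0$. ∎
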